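# Bounded Drift Changes the Minimax Rates of the High-Frequency Factor Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A bounded drift is usually ignored when volatility is estimated from high-frequency data. We show that it changes minimax rates in large factor models. We observe $p$ assets at $n$ regular times, under noise that is independent across assets and times and has four moments. The loadings are constant, the number of factors is bounded, and the spot factor and idiosyncratic volatility matrices have eigenvalues bounded above and below.

For $\sqrt n\le p\le n^3$, the factor strength at which the number of factors becomes estimable is of order $(p/\sqrt n)^{1/2}$ without drift. It is of order $(p/\sqrt n)^{4/5}$ when the drifts are only known to be bounded by a fixed $b\in(0,1]$. For the average integrated variance, the minimax rate is $n^{-1/2}+(np)^{-1/4}+b^{3/4}n^{-1/4}p^{-1/8}$, uniformly in $b\in[0,1]$. The share of variance due to the factors has the same rate when $p\ge n^{1/3}$. Explicit pre-averaging estimators attain these orders without logarithmic loss.

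**Key words and phrases:** Drift; microstructure noise; minimax lower bound; number of factors; pre-averaging; weak factor

## 1 Introduction

Large volatility matrices can be estimated from noisy intraday prices once some structure is imposed. Tao et al. (2013) found the minimax rate under sparsity. Aït-Sahalia and Xiu (2017) studied latent factors in the absence of noise. Fan and Kim (2018) combined a factor structure with a robust form of pre-averaging (Jacod et al., 2009), so that four moments of the noise suffice, and Shin et al. (2021) weakened the moment condition.

Fan and Kim derive their matrix results from an entrywise error of order $n^{-1/4}\sqrt{\log(p\vee n)}$. Their factors have eigenvalues of order $p$, and the rank selection rule they discuss disregards eigenvalue gaps below $pn^{-1/4}\sqrt{\log p}$. Since their noise is independent across assets, one should be able to detect much weaker factors, and to estimate cross-sectional averages much faster than single entries. This paper determines how far these two improvements can go.

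The answer depends on an assumption that looks harmless. Fan and Kim set the drift to zero and explain, in their Remark 2, that its effect is of higher order. This is right for a single entry, and in fixed dimension a bounded drift can be removed by a change of measure (Mykland and Zhang, 2009). Lower bounds for large volatility matrices have accordingly been proved in driftless submodels (Tao et al., 2013; Christensen et al., 2021). Work on the drift itself has considered finite-sample bias (Laurent and Shi, 2020), explosive drifts (Christensen et al., 2022), and rank tests for the spot covariance without noise (Steck, 2026). With $p$ assets, however, the change of measure can have relative entropy of order $p$, and the usual argument gives nothing.

The closest work on weak factors is Koike (2023). He allows bounded drifts but no noise, and counts factors by bounding the idiosyncratic realized covariance matrix. For continuous prices the bound is of order $1+p/n$, and with $\sqrt n$ pre-averaged returns the corresponding level is $1+p/\sqrt n$. Shen et al. (2017) estimate spiked eigenvalues under noise when $p$ is proportional to the number of pre-averaged returns. The theory of spiked covariance matrices (Baik et al., 2005; Onatski et al., 2013), applied with $\sqrt n$ observations, suggests the smaller threshold $(p/\sqrt n)^{1/2}$.

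We prove that, under a fixed drift bound and the conditions of Section 2, neither level is the right one. For $\sqrt n\le p\le n^3$ the threshold is $(p/\sqrt n)^{4/5}$. It is attained with windows of $n^{3/5}p^{-1/5}$ observations, in place of the customary $\sqrt n$. We then show that the drift matters even when the factor is pervasive, by finding the minimax rate of the average integrated variance as a function of the drift bound. To our knowledge, these are the first minimax results for high-frequency factor models in which a bounded drift changes the exponents. The driftless rates are included for comparison.

## 2 The model set-up

The vector of efficient log-prices satisfies
$$
dX(t)=\mu(t)\,dt+L\,dF(t)+dN(t),\qquad dF=A^\top(t)\,dW^*_t,\quad dN=\sigma^\top(t)\,dW_t. \tag{2.1}
$$
Here $(W^*,W)$ is a standard Brownian motion of dimension $r+p$ in a filtration $(\mathcal F_t)_{t\le1}$. The processes $\mu$, $A$ and $\sigma$ are progressively measurable, and $L$ is a nonrandom $p\times r$ matrix. The integrated volatility matrix is
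$$
\Gamma=\Theta+\Sigma,\qquad \Theta=L\Phi L^\top,\quad \Phi=\int_0^1A^\top A\,dt,\quad \Sigma=\int_0^1\sigma^\top\sigma\,dt.
$$
We observe
$$
Y_i(t_l)=X_i(t_l)+\varepsilon_i(t_l),\qquad t_l=l/n,\quad 0\le l\le n,\quad 1\le i\le p. \tag{2.2}
$$
Fix $\nu\ge3$ and an integer $\bar r\ge1$. The dimension $p\ge\bar r$ and the drift bound $b\in[0,1]$ may depend on $n$.

**Assumption 1**

(a) $|\mu_i(t)|\le b$ for all $i$ and $t$.

(b) $0\le r\le\bar r$, $\max_{i,j}|L_{ij}|\le1$, and the eigenvalues of $A^\top A(t)$ and $\sigma^\top\sigma(t)$ lie in $[1/\nu,\nu]$ for all $t$.

(c) The $\varepsilon_i(t_l)$ are mutually independent, jointly independent of $\mathcal F_1$, and identically distributed in $l$ for each $i$. They have mean zero and fourth moment at most $\nu$.

Let $\mathcal P(b)$ be the class of models satisfying Assumption 1. Let $\mathcal P(b,\lambda)$ consist of those for which $r=0$ or $\lambda_{\min}(L^\top L)\ge\lambda$. The $r$th eigenvalue of $\Theta$ is within a factor $\nu$ of $\lambda_{\min}(L^\top L)$.

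**Remark 1.** We do not require pervasiveness, distinct eigenvalues, sparsity or smooth coefficients. On the other hand, Assumption 1(b) takes the loadings to be constant and restricts the spot volatilities, whereas Fan and Kim (2018) put their structural conditions on the integrated matrices. All models used in our lower bounds have Gaussian noise, diagonal $\Sigma$, and at most one factor, whose loadings are equal in absolute value.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $s_j(\cdot)$ for the $j$th largest singular value. The constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\nu$ and $\bar r$. All $O_P$ statements are as $n\to\infty$, uniformly in $p$, $b$ and the model.

## 3 Estimation of the number of factors

We first define pre-averaged returns at a *resolution* $J^*\in[\sqrt n,n]$. Put
$$
h=\lceil n/(3J^*)\rceil,\qquad J=\lfloor n/(3h)\rfloor-3,
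$$
so that $J\asymp J^*$ and $h\asymp n/J^*$ for large $n$. For $0\le k\le J+2$ and $a\in\{0,1,2\}$, let $\bar Y^{(a)}_k$ be the average of the $h$ vectors $Y(t_l)$ with $3hk\le l<3h(k+1)$ and $l\equiv a\pmod 3$. Define $J\times p$ matrices $\mathbf Z^0$, $\mathbf Z$ and $\tilde{\mathbf Z}$ whose $k$th rows are, respectively,
$$
\bar Y^{(0)}_{k+1}-\bar Y^{(0)}_k,\qquad \bar Y^{(1)}_{k+1}-\bar Y^{(1)}_k,\qquad \bar Y^{(2)}_{k+2}-\bar Y^{(2)}_{k-1},\qquad 1\le k\le J. \tag{3.1}
$$
Only $\mathbf Z$ is needed in this section. Let $\mathbf Z_-$ contain its rows $k<\lfloor J/2\rfloor$, and let $\mathbf Z_+$ contain its rows $k>\lfloor J/2\rfloor$. For a threshold $\tau$, set
$$
\hat r=\#\{j:\ s_j(\mathbf Z_-\mathbf Z_+^\top)>\tau\}.
$$
The use of a cross product between two halves of a sample is due to Yata and Aoshima (2010). Write $y=p/\sqrt n$.

**Theorem 3.1.** *Suppose $\sqrt n\le p\le n^3$. Take $J^*=\sqrt n\vee(bn)^{2/5}p^{1/5}$ and put*
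$$
\lambda^+=y^{1/2}\vee b^{3/5}y^{4/5}.
$$
*If $\lambda^+/\tau\to0$ and $\tau/\lambda\to0$, then $\sup_{\mathcal P(b,\lambda)}\Pr(\hat r\ne r)\to0$.*

The next theorem gives the converse.

**Theorem 3.2.** *Suppose $\sqrt n\le p\le n^3$, and put*
$$
\lambda^-=y^{1/2}\vee b^{6/5}y^{4/5}.
$$
*For $0<\lambda\le\lambda^-$, every estimator $\tilde r$ satisfies*
$$
\sup_{\mathcal P(b,\lambda)}\Pr(\tilde r\ne r)\ge\frac12-C\Big(\frac{\lambda}{\lambda^-}\Big)^{1/2}.
$$
*This remains true if it is known that $r\le1$, $A\equiv1$, $\sigma\equiv I_p$ and the noise is standard normal.*

**Remark 2.** For every fixed $b\in(0,1]$, both $\lambda^+$ and $\lambda^-$ are of order $(p/\sqrt n)^{4/5}$. For $b=0$ both equal $(p/\sqrt n)^{1/2}$. When $p=n$, for example, the drift raises the threshold from $n^{1/4}$ to $n^{2/5}$. A vanishing drift still raises its order if $b\gg y^{-1/4}$, and does not if $b\lesssim y^{-1/2}$. We do not determine the threshold when $y^{-1/2}\ll b\ll1$.

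**Remark 3.** The exponent can be understood as follows. A factor of strength $\lambda$ can have loadings of size $\sqrt{\lambda/p}$. A drift of size one in each asset can then undo the factor's moves within a time $1/\kappa$, where $\kappa=p/\lambda$, without changing $\Gamma$. What remains of the factor lies at frequencies above $\kappa$. There are about $\kappa$ useful such frequencies, at which the noise has relative variance $\kappa^2/n$. Detection thus requires $\lambda\gtrsim(\kappa^2/n)\sqrt{p/\kappa}$, that is, $\lambda^5\gtrsim p^4/n^2$.

## 4 Estimation of the average variance and the factor share

We now consider
$$
V=\operatorname{tr}(\Gamma)/p,\qquad \rho=\operatorname{tr}(\Theta)/\operatorname{tr}(\Gamma).
$$
The factor directions and the remaining directions call for different resolutions. The estimator has three steps.

1. Compute $\mathbf Z^0$ at resolution $\sqrt n$. Let $\hat P$ be the projection onto its $\bar r$ leading right singular vectors.

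2. Let $\hat\Gamma_1$ and $\hat\Gamma_2$ be the matrix $\mathbf Z^\top\tilde{\mathbf Z}$ computed at the respective resolutions
$$
J_1^*=n\wedge\sqrt{np},\qquad J_2^*=n\wedge\{n(1+b\sqrt p)\}^{1/2}.
$$

3. Set
$$
\hat V=\frac{\operatorname{tr}(\hat P\hat\Gamma_1)+\operatorname{tr}\{(I-\hat P)\hat\Gamma_2\}}p,\qquad \hat\rho=\frac{\operatorname{tr}(\hat P\hat\Gamma_1)}{p\hat V}.
$$

Pairing a short return with a longer one that covers it is the flat-top device of realized kernels (Barndorff-Nielsen et al., 2008). The two returns use different observations, so no correction for the noise variance is needed. Define
$$
\psi=n^{-1/2}+(np)^{-1/4}+b^{3/4}n^{-1/4}p^{-1/8}.
$$

**Theorem 4.1.** *Over $\mathcal P(b)$ we have $\hat V-V=O_P(\psi)$. If $p\ge n^{1/3}$, then also $\hat\rho-\rho=O_P(\psi)$.*

**Theorem 4.2.** *Every estimator $\tilde V$ satisfies*
$$
\sup_{\mathcal P(b)}\Pr(|\tilde V-V|\ge c\psi)\ge1/4,
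$$
*and the same holds for $\rho$. This remains true if it is known that $r=1$, $L=(1,\dots,1)^\top$, $\sigma$ is diagonal and the noise is standard normal.*

**Remark 4.** The drift leaves the rate for $V$ unchanged if and only if $b\lesssim p^{-1/6}+p^{1/6}n^{-1/3}$. When $p=n$, driftless prices permit the rate $n^{-1/2}$ despite the noise, while a fixed $b>0$ permits only $n^{-3/8}$. The models in Theorem 4.2 satisfy the incoherence, pervasiveness and sparsity conditions of Fan and Kim (2018).

## 5 Proofs

### 5.1 Proofs of Section 3

By Assumption 1(c), we may add all the noise variables to $\mathcal F_0$ when using martingale properties. Let $I_k=[3hk/n,3h(k+1)/n]$, an interval of length at most $1/J$. Let $w_k^{(a)}(t)$ be the fraction of the sampling times used in $\bar Y_k^{(a)}$ that are at least $t$. The efficient price contributes $\int g_k\,dX$ and $\int\tilde g_k\,dX$ to the $k$th rows of $\mathbf Z$ and $\tilde{\mathbf Z}$, where
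$$
g_k=w^{(1)}_{k+1}-w^{(1)}_k,\qquad \tilde g_k=w^{(2)}_{k+2}-w^{(2)}_{k-1}.
$$
Both functions take values in $[0,1]$ and vanish outside $I_{k-1}\cup\dots\cup I_{k+2}$. Moreover, $g_k$ vanishes outside $I_k\cup I_{k+1}$, where $\tilde g_k=1$. Hence
$$
\sum_kg_k\tilde g_k=w^{(1)}_{J+1}-w^{(1)}_1,\qquad \int_0^1\Big|1-\sum_kg_k\tilde g_k\Big|\,dt\le\frac5J. \tag{5.1}
$$
Separating the factor, idiosyncratic, drift and noise parts, write
$$
\mathbf Z=\mathbf FL^\top+\mathbf R,\qquad \mathbf R=\mathbf N+\mathbf D+\mathbf U.
$$
We decompose $\tilde{\mathbf Z}$, $\mathbf Z^0$ and $\mathbf Z_\pm$ in the same way. The first lemma is a weighted version of a standard bound; compare Theorem 2.1 of Koike (2023).

**Lemma 5.1.** *Let $M$ be a continuous martingale in $\mathbb R^d$ with $d\langle M\rangle/dt\le\nu I$. Let $f_k,\tilde f_k$ be nonrandom functions, bounded by one and vanishing outside $I_{k-1}\cup\dots\cup I_{k+2}$. Then*
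$$
\Big\|\sum_{k=1}^J\Big\{\int f_k\,dM\Big(\int\tilde f_k\,dM\Big)^\top-\int f_k\tilde f_k\,d\langle M\rangle\Big\}\Big\|=O_P\Big(\sqrt{\frac dJ}+\frac dJ\Big).
$$

**Proof of Lemma 5.1.** Multiply the $k$th summand on the left and right by fixed unit vectors, and call the result $\xi_k$. Condition on the past at the left end of $I_{k-1}$. Then $\xi_k$ has mean zero, and its two stochastic integrals are sub-Gaussian with variance proxy $4\nu/J$. So the conditional expectation of $\exp(cJ|\xi_k|)$ is at most 2.

Along each residue class of $k$ modulo 4, the $\xi_k$ are martingale differences. Bernstein's inequality gives
$$
\Pr\Big\{\Big|\sum_k\xi_k\Big|>C\big(\sqrt{x/J}+x/J\big)\Big\}\le8e^{-x}.
$$
Take a union bound over two $1/4$-nets of the sphere, each of size at most $9^d$, with $x$ a large multiple of $d$. ∎

The lemma and Assumption 1(a) give
$$
\|\mathbf F\|=O_P(1),\qquad \|\mathbf N\|^2=O_P(1+p/J),\qquad \|\mathbf D\|_F^2\le16b^2p/J, \tag{5.2}
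$$
and the same bounds hold for the parts of $\tilde{\mathbf Z}$ and $\mathbf Z^0$. Since $\int g_k=3h/n$, the Cauchy–Schwarz inequality gives $\int g_k^2\ge3h/(2n)$. Applying the lemma to $F$ therefore shows that, for $r\ge1$ and with probability tending to one,
$$
\min\{s_r(\mathbf F_-),\,s_r(\mathbf F_+),\,s_r(\mathbf F^0)\}\ge c. \tag{5.3}
$$

**Lemma 5.2.** *We have $\|\mathbf U\|^2=O_P\{(J+p)/h\}$. Also, $\|\mathbf UB^\top\|^2=O_P(J/h)$ uniformly over nonrandom $J\times p$ matrices $B$ with $\|B\|\le1$.*

**Proof of Lemma 5.2.** The matrix $\sqrt h\,\mathbf U$ is a difference of two $J\times p$ matrices. Each has identically distributed rows and independent centered entries with fourth moments at most $3\nu$. It suffices to treat one such matrix $\Xi$, rescaled so that the fourth moments are at most one.

Latała (2005) proved that, for independent centered entries,
$$
E\|\Xi\|\le C\Big\{\max_k\Big(\sum_iE\Xi_{ki}^2\Big)^{1/2}+\max_i\Big(\sum_kE\Xi_{ki}^2\Big)^{1/2}+\Big(\sum_{k,i}E\Xi_{ki}^4\Big)^{1/4}\Big\}.
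$$
This gives the first claim.

For the second, we use the following case of Theorem 1 of Tikhomirov (2018). Suppose $x_1,\dots,x_{2J}$ are i.i.d. centered isotropic vectors in $\mathbb R^J$ with $\sup_{\|a\|=1}E\langle x_1,a\rangle^4\le C$. Then, with probability at least $1-1/J$,
$$
\Big\|\sum_kx_kx_k^\top\Big\|\le C'\big(J+\max_k\|x_k\|^2\big).
$$
Take $x_k=B\xi_k+\Omega^{1/2}\zeta_k$. Here the $\xi_k$ are independent copies of a row of $\Xi$, the $\zeta_k$ are independent standard normal vectors, and $\Omega=I-\operatorname{Cov}(B\xi_1)$.

Each $x_k$ is isotropic. It is the image, under a matrix $B_1$ with $J$ rows and $\|B_1\|^2\le2$, of a vector with independent centered coordinates and bounded fourth moments. Hence the moment condition holds, and
$$
\operatorname{Var}\|x_k\|^2\le C\|B_1^\top B_1\|_F^2\le CJ.
$$
It follows that $E\max_k\|x_k\|^2\le J+(2J\cdot CJ)^{1/2}\lesssim J$. So the matrix with rows $x_k$ has norm $O_P(\sqrt J)$. The same is true of its Gaussian part, and hence of $\Xi B^\top$. ∎

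**Proof of Theorem 3.1.** Put $\eta=J/h\asymp J^2/n$. The restrictions on $p$ give $\sqrt n\le J^*\le n\wedge p$, so that $\eta\gtrsim1$ and $p/J\gtrsim1$. The choice of $J^*$ gives
$$
\eta\sqrt{p/J}+bp/J\lesssim\lambda^+. \tag{5.4}
$$
Let the columns of $Q$ be an orthonormal basis of the range of $L$, and let $P=I-QQ^\top$. Then
$$
\mathbf Z_-\mathbf Z_+^\top=(\mathbf Z_-Q)(\mathbf Z_+Q)^\top+\mathbf R_-P\mathbf R_+^\top. \tag{5.5}
$$

First consider the last term. By (5.2) and Lemma 5.2, $\|\mathbf R_-\|=O_P(\sqrt{\eta p/J})$. By Gram–Schmidt, choose a $J\times p$ matrix $B$ such that $B^\top B$ is the projection onto the row space of $\mathbf R_-P$. This matrix is independent of $\mathbf U_+$, so $\|\mathbf U_+B^\top\|=O_P(\sqrt\eta)$.

The matrix $B$ is also known at the right end $t^*$ of $I_{\lfloor J/2\rfloor}$, and $\mathbf N_+$ involves only later increments. Lemma 5.1, applied to the $J$-dimensional martingale $B\{N(t)-N(t\wedge t^*)\}$, gives $\|\mathbf N_+B^\top\|=O_P(1)$. Thus
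$$
\|\mathbf R_-P(\mathbf N_++\mathbf U_+)^\top\|=O_P(\eta\sqrt{p/J}).
$$
Since $\mathbf D_+$ is independent of the noise, Lemma 5.2 and (5.2) give
$$
\|\mathbf U_-P\mathbf D_+^\top\|=O_P(b\sqrt{\eta p/J}),\qquad \|(\mathbf N_-+\mathbf D_-)P\mathbf D_+^\top\|=O_P(bp/J).
$$
By (5.4), the last term of (5.5) is $O_P(\lambda^+)$. The other term has rank at most $r$, so $s_{r+1}(\mathbf Z_-\mathbf Z_+^\top)=O_P(\lambda^+)$.

Now let $r\ge1$. The two lemmas and (5.2) give
$$
\|\mathbf R_\pm Q\|^2=O_P(1+\eta+b^2p/J)=O_P(\lambda^+).
$$
By (5.3), $s_r(\mathbf Z_\pm Q)\ge c\sqrt\lambda$ with probability tending to one. Both matrices have $r$ columns, so the first term of (5.5) has $r$th singular value at least $c^2\lambda$. Hence $s_r(\mathbf Z_-\mathbf Z_+^\top)\ge c^2\lambda-O_P(\lambda^+)$, and the conditions on $\tau$ complete the proof. ∎

The lower bound uses the conditional second moment method; see Perry et al. (2018) for its use in spiked models. Our signal is dependent and not Gaussian, and the following lemma uses only its signs.

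**Lemma 5.3.** *Let $u\in\mathbb R^n$ be random. Suppose that, conditionally on some $\sigma$-field, the $|u_k|$ and a partition of $\{1,\dots,n\}$ into intervals $e$ are fixed, and $u_k=\varsigma_e|u_k|$ for $k\in e$, with independent fair signs $\varsigma_e$. Put*
$$
T=\sum_e\Big(\sum_{k\in e}u_k^2\Big)^2.
$$
*Let $\beta$ be uniform on $\{\pm\sqrt{\lambda/p}\}^p$ and let $G$ be an $n\times p$ standard normal matrix, with $u,\beta,G$ independent. Then the total variation distance between $u\beta^\top+G$ and $G$ is at most $2x^{1/4}$, where $x=\lambda^2E(T)/p$.*

**Proof of Lemma 5.3.** We may assume $0<x\le1/4$. Condition $u$ on the event $T\le t$, where $t=E(T)/\sqrt x$. This changes its law by at most $\sqrt x$ in total variation and preserves the hypothesis on the signs.

Let $(u',\beta')$ be an independent copy of the conditioned pair. The $\chi^2$ divergence from the law of $G$ satisfies
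$$
1+\chi^2=E\exp\{\langle\beta,\beta'\rangle\langle u,u'\rangle\}\le E\exp\{\lambda^2\langle u,u'\rangle^2/(2p)\}.
$$
Given the absolute values and the two partitions,
$$
\langle u,u'\rangle=\sum_{e\cap e'\ne\emptyset}\varsigma_e\varsigma'_{e'}a_{ee'},\qquad a_{ee'}=\sum_{k\in e\cap e'}|u_ku'_k|.
$$
List the nonempty intersections from left to right. Each begins where some $e$ or $e'$ begins, so it involves a sign not used earlier. The products $\varsigma_e\varsigma'_{e'}$ are therefore independent fair signs.

Two applications of the Cauchy–Schwarz inequality give $\sum a_{ee'}^2\le\sqrt{TT'}\le t$. Thus $\langle u,u'\rangle$ is sub-Gaussian with variance proxy $t$, and
$$
1+\chi^2\le(1-\lambda^2t/p)^{-1/2}=(1-\sqrt x)^{-1/2}\le1+\sqrt x.
$$
The distance in the lemma is at most $\sqrt x+x^{1/4}/2\le2x^{1/4}$. ∎

We also need the eigenvalues $c_j$ of the matrix $\mathbf C=(t_k\wedge t_l)_{1\le k,l\le n}$. They satisfy
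$$
c_j=\Big\{4n\sin^2\frac{(2j-1)\pi}{4n+2}\Big\}^{-1}\le\frac{3n}{j^2}. \tag{5.6}
$$

**Proof of Theorem 3.2.** Take $X(0)=0$ and standard normal noise, so that $Y(t_0)$ can be discarded. The null model is $X=W$, with $r=0$. The alternatives have $r=1$ and $L=\beta$, with $\beta$ drawn as in Lemma 5.3. Note that $\|\beta\|^2=\lambda\le p$.

The maximal error probability is at least $(1-\mathrm{TV})/2$, where TV is the total variation distance between the null and the mixture. It therefore suffices to apply Lemma 5.3 with $x\le C(\lambda/\lambda^-)^2$.

*Case 1: $\lambda^-=y^{1/2}$.* Take $X=\beta W^*+W$. Multiply the data matrix by $(I+\mathbf C)^{-1/2}$ and pass to the eigenbasis of $\mathbf C$. This gives the setting of Lemma 5.3, with independent $u_j\sim N\{0,c_j/(1+c_j)\}$ and the partition into singletons. By (5.6),
$$
E(T)\le3\sum_j(1\wedge3n/j^2)^2\le C\sqrt n.
$$
Hence $x\le C\lambda^2/y$.

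*Case 2: $\lambda^-=b^{6/5}y^{4/5}$.* Put $\kappa=b^2p/\lambda^-=b^{4/5}p^{1/5}n^{2/5}\le n$, and take
$$
X=\beta H+W,\qquad dH_t=-\sqrt\kappa\,\operatorname{sign}(H_t)\,dt+dW_t^*,\quad H_0=0.
$$
This is (2.1) with $A\equiv1$ and $|\mu_i|\le\sqrt{\kappa\lambda/p}\le b$. Adding the independent process $W$ to both hypotheses cannot increase TV. We may therefore apply the lemma with $u_k=H_{t_k}$, once its hypothesis is checked.

By Girsanov's theorem and Tanaka's formula, the density of $H$ with respect to Wiener measure is
$$
\exp\{-\sqrt\kappa(|H_1|-\ell_1)-\kappa/2\},
$$
where $\ell$ is the local time at zero. This is a function of the path $|H|$. So, as for Brownian motion, the signs of the excursions of $H$ are independent and fair given $|H|$. We partition the indices $k$ according to the excursion that contains $t_k$.

It remains to bound $E(T)$. The process $\zeta_s=\sqrt\kappa\,|H_{s/\kappa}|$ is a reflected Brownian motion with drift $-1$, started at zero. Thus $\zeta_s$ has the law of $\max_{v\le s}(B_v-v)$ for a Brownian motion $B$. It is stochastically dominated by an exponential variable with rate 2, so $E(\zeta_s^2e^{\zeta_s})\le4$.

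From any time $s$ until the next zero of $\zeta$, the process $e^{\zeta_t+t/2}$ is a positive local martingale. Since $z^2\le e^z$ for $z\ge0$, we obtain, for $s\le t$,
$$
E\big[\zeta_s^2\zeta_t^2\,\mathbf 1\{\zeta\text{ has no zero in }[s,t]\}\big]\le4e^{-(t-s)/2}.
$$
Consequently,
$$
E(T)\le\frac4{\kappa^2}\sum_{k,l=1}^ne^{-\kappa|k-l|/(2n)}\le\frac{4n}{\kappa^2}\Big(1+\frac{4n}\kappa\Big)\le\frac{20n^2}{\kappa^3}.
$$
Finally, $(\lambda^-)^2n^2=p\kappa^3$, so $x\le20(\lambda/\lambda^-)^2$. ∎

### 5.2 Proofs of Section 4

**Proof of Theorem 4.1.** First consider the pilot projection. By (5.2) and Lemma 5.2, $\|\mathbf R^0\|^2=O_P(1+y)$. Since $\|\mathbf Z^0(I-\hat P)\|=s_{\bar r+1}(\mathbf Z^0)\le\|\mathbf R^0\|$, we have $\|\mathbf F^0L^\top(I-\hat P)\|\le2\|\mathbf R^0\|$. By (5.3),
$$
\|(I-\hat P)L\|_F^2=O_P(1+y). \tag{5.7}
$$

Fix either resolution, and let $P$ be $\hat P$ or $I-\hat P$. Write $\mathbf M=\mathbf FL^\top+\mathbf N$ and $\mathbf S=\mathbf M+\mathbf D$, and likewise with tildes. The Itô isometry and (5.2) show that all four matrices have squared Frobenius norm $O_P(p)$. Put $\mathbf E=\mathbf M^\top\tilde{\mathbf M}-\Gamma$. With the Frobenius inner product,
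$$
\operatorname{tr}\{P(\mathbf Z^\top\tilde{\mathbf Z}-\Gamma)\}=\langle\mathbf ZP,\tilde{\mathbf U}\rangle+\langle\mathbf U,\tilde{\mathbf S}P\rangle+\langle\mathbf DP,\tilde{\mathbf S}\rangle+\langle\mathbf MP,\tilde{\mathbf D}\rangle+\operatorname{tr}(P\mathbf E).
$$

The matrices $\mathbf U$ and $\tilde{\mathbf U}$ are independent of each other and of $(X,P)$. For a fixed matrix $B$, both $\langle B,\mathbf U\rangle$ and $\langle B,\tilde{\mathbf U}\rangle$ have second moment at most $C\|B\|_F^2/h$. Also, $E\|\mathbf UP\|_F^2\le CJ\operatorname{rank}(P)/h$. These facts bound the first two terms, and (5.2) bounds the next two. We get
$$
\operatorname{tr}\{P(\mathbf Z^\top\tilde{\mathbf Z}-\Gamma)\}=\operatorname{tr}(P\mathbf E)+O_P\Big(\sqrt{\frac{pJ}n}+\frac{J^{3/2}\sqrt{\operatorname{rank}P}}n+\frac{bp}{\sqrt J}\Big). \tag{5.8}
$$

Next, decompose
$$
\mathbf E=L\mathbf E_1L^\top+L\mathbf F^\top\tilde{\mathbf N}+\mathbf N^\top\tilde{\mathbf F}L^\top+\mathbf E_2,
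$$
where $\mathbf E_1=\mathbf F^\top\tilde{\mathbf F}-\Phi$ and $\mathbf E_2=\mathbf N^\top\tilde{\mathbf N}-\Sigma$. We claim that
$$
\begin{gathered}
\|\mathbf E_1\|=O_P(J^{-1/2}),\qquad \|\mathbf F^\top\tilde{\mathbf N}\|+\|\mathbf N^\top\tilde{\mathbf F}\|=O_P(\sqrt{p/J}),\\
\|\mathbf E_2\|+|\operatorname{tr}\mathbf E_2|=O_P(\sqrt{p/J}+p/J).
\end{gathered}\tag{5.9}
$$
The bounds on $\|\mathbf E_1\|$ and $\|\mathbf E_2\|$ follow from Lemma 5.1 and (5.1). For the cross products, apply Lemma 5.1 to $(F,N)$ if $p\le J$, and use (5.2) otherwise.

For the trace, put $N_k(t)=\int_0^tg_k\,dN$ and $\tilde N_k(t)=\int_0^t\tilde g_k\,dN$. Itô's formula and (5.1) give
$$
\operatorname{tr}\mathbf E_2=\int_0^1\sum_k\{g_k(t)\tilde N_k(t)+\tilde g_k(t)N_k(t)\}^\top dN(t)+O(p/J).
$$
At each time a bounded number of summands are nonzero, and each has expected squared norm at most $Cp/J$. The integral therefore has variance at most $Cp/J$, which proves (5.9).

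For $P=\hat P$ and $J\asymp J_1^*$, we have $\|L\|^2\le\bar rp$, $\operatorname{rank}P=\bar r$ and $J^2\lesssim np$. So (5.8) and (5.9) give
$$
\operatorname{tr}\{\hat P(\hat\Gamma_1-\Gamma)\}=O_P(p/\sqrt{J_1^*})=O_P(p\psi). \tag{5.10}
$$

For $P=I-\hat P$ and $J\asymp J_2^*\ge\sqrt n$, note that $|\operatorname{tr}(P\mathbf E_2)|\le|\operatorname{tr}\mathbf E_2|+\bar r\|\mathbf E_2\|$. By (5.7) and (5.9),
$$
\operatorname{tr}(P\mathbf E)=O_P\big\{(1+y)n^{-1/4}+\sqrt{(1+y)y}+\sqrt y+y\big\}=O_P(\sqrt y+y)=O_P(p\psi).
$$
The remaining terms of (5.8), divided by $p$, are of order at most
$$
\frac{J^{3/2}}{n\sqrt p}+\frac b{\sqrt J}\lesssim\frac{(1+b\sqrt p)^{3/4}}{n^{1/4}\sqrt p}+\frac1{\sqrt n}\lesssim\psi.
$$
This proves the claim for $\hat V$.

Finally, (5.7) gives
$$
|\operatorname{tr}(\hat P\Gamma)-\operatorname{tr}\Theta|\le\nu\|(I-\hat P)L\|_F^2+\nu\bar r=O_P(1+y).
$$
This is $O_P(p\psi)$ when $p\ge n^{1/3}$. Together with (5.10) and $V\ge1/\nu$, it proves the claim for $\hat\rho$. ∎

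**Proof of Theorem 4.2.** Take $X(0)=0$, $L=(1,\dots,1)^\top$ and standard normal noise. For $\Omega>0$ and $\Omega'\ge0$, the inequality $z-\log(1+z)\le z^2/2$ gives the Kullback–Leibler bound
$$
\mathrm{KL}\{N(0,\Omega+\Omega')\,\|\,N(0,\Omega)\}\le\tfrac14\|\Omega^{-1/2}\Omega'\Omega^{-1/2}\|_F^2. \tag{5.11}
$$

*Step 1: the first two terms of $\psi$.* This is the one-dimensional calculation of Gloter and Jacod (2001). Let $\mu=0$, $\sigma=I_p$ and $A^2\in\{1,1+a\}$ with $a\le1$, so that $V\in\{2,2+a\}$. The projection of the data on $L/\sqrt p$ is sufficient, and its covariance matrix is $I+(1+pA^2)\mathbf C$. By (5.6) and (5.11), the divergence is at most
$$
a^2\sum_{j\le n}(1\wedge3np/j^2)^2\le Ca^2(n\wedge\sqrt{np}).
$$
Take $a=c(n\wedge\sqrt{np})^{-1/2}$. Pinsker's inequality yields the assertion for $V$ with $n^{-1/2}+(np)^{-1/4}$ in place of $\psi$.

Put $K^*=(bn)^{1/2}p^{1/4}$, so that the third term of $\psi$ is $b/\sqrt{K^*}$. By Step 1, we may assume that it exceeds $C_0\{n^{-1/2}+(np)^{-1/4}\}$ for a large constant $C_0$. Then $b^2p\ge C_0^{8/3}$ and $\sqrt n\le K^*\le n$.

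*Step 2: one block.* We use a drift to raise the expected quadratic variation while leaving the law of the total increment unchanged. Let $\varphi_v$ be the $N(0,v)$ density, and let $q=\varphi_{1/2}$. For $v\in\{1,2\}$, the function $q/\varphi_v$ and its derivative are bounded by 2 in absolute value.

Under $P_0$, let $v$ be uniform on $\{1,2\}$ and, given $v$, let $(\omega_t)_{t\le1}$ be a Brownian motion with variance rate $v$. For $0\le\delta\le1/4$, let $P_\delta$ have density $m_v(\omega_1)$ with respect to $P_0$, where
$$
m_v(z)=1+(-1)^v\delta\,q(z)/\varphi_v(z)\ge1/2.
$$
Then $P_\delta(v=2)=(1+\delta)/2$, while the law of $\omega_1$ does not depend on $\delta$. Given $(v,\omega_1)$, the path is still a Brownian bridge with variance rate $v$.

Put $m_v(t,z)=E\,m_v(z+\sqrt{v(1-t)}\,\xi)$, with $\xi$ standard normal. By Girsanov's theorem, given $v$, the path under $P_\delta$ solves
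$$
d\omega_t=v\,\partial_z\log m_v(t,\omega_t)\,dt+\sqrt v\,dB_t.
$$
The drift is at most $8\delta$ in absolute value.

*Step 3: the two models.* Now let $h=\lceil n/K^*\rceil$, $\Delta=h/n$ and $K=\lfloor n/h\rfloor$. Then $1/K^*\le\Delta\le2/K^*$ and $1/2\le K\Delta\le1$. Set $\delta=b\sqrt\Delta/30$.

For each asset, concatenate $K$ independent copies of $\sqrt\Delta\,\omega_{t/\Delta}$, $0\le t\le\Delta$. Continue with a standard Brownian motion up to time 1. Do this independently across assets, and add the common factor $W^*$. The first model uses $P_0$ and the second uses $P_\delta$. The drifts are at most $8\delta/\sqrt\Delta\le b$, so both models belong to $\mathcal P(b)$.

Let $v_{ik}$ be the variance rate of asset $i$ on block $k$. In both models,
$$
V=2-K\Delta+\frac\Delta p\sum_{i,k}v_{ik}.
$$
The two means of $V$ differ by $K\Delta\delta/2\ge\delta/4$, and both variances are at most $\Delta/(4p)$. For large $C_0$, Chebyshev's inequality gives
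$$
\Pr(|V-EV|>\delta/16)\le\frac{64\cdot30^2}{b^2p}\le0.1. \tag{5.12}
$$

*Step 4: the divergence.* Reveal the factor and, for each asset and block, the endpoint $\omega_1$ and the vector
$$
\big(\sqrt\Delta\{\omega_{l/h}-(l/h)\omega_1\}+\varepsilon_l\big)_{1\le l\le h},
$$
where the $\varepsilon_l$ are the noise variables of the block. The data are a function of these quantities and of independent variables that have the same law in both models.

Given $(v,\omega_1)$, the vector has the density $\pi_v$ of $N(0,I+v\Delta\Lambda)$. Here $\Lambda$ is a Brownian bridge covariance matrix, whose entries lie in $[0,1]$. The endpoint and the vector therefore have joint density
$$
f_\delta=\tfrac12(\varphi_1\otimes\pi_1+\varphi_2\otimes\pi_2)+\tfrac\delta2\,q\otimes(\pi_2-\pi_1).
$$
Since $f_0\ge q\otimes(\pi_1+\pi_2)/4$, we have
$$
\chi^2(f_\delta\|f_0)\le\delta^2\int\frac{(\pi_2-\pi_1)^2}{\pi_1+\pi_2}\le2\delta^2\int(\sqrt{\pi_2}-\sqrt{\pi_1})^2\le2\delta^2\,\mathrm{KL}(\pi_2\|\pi_1)\le\delta^2\Delta^2h^2,
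$$
where the last inequality is due to (5.11). The $pK$ blocks are independent, so the Kullback–Leibler divergence between the two models is at most
$$
pK\delta^2\Delta^2h^2\le\frac{pb^2n^2\Delta^4}{900}\le\frac{16}{900}.
$$
Their total variation distance is thus at most $0.1$.

Consider the test that selects the model whose mean of $V$ is closer to $\tilde V$. Under one of the two models it errs with probability at least $0.45$. It is correct whenever $|\tilde V-V|<\delta/16$ and $|V-EV|\le\delta/16$. By (5.12), under that model,
$$
\Pr(|\tilde V-V|\ge\delta/16)\ge0.35.
$$
Since $\delta\ge b/(30\sqrt{K^*})$, this proves the assertion for $V$.

Finally, $V\in[2,3]$ in all the models used. We have $\rho=1-1/V$ in Step 1 and $\rho=1/V$ in Step 3. In either case, an estimator of $\rho$ yields an estimator of $V$ whose error is at most nine times as large. This proves the assertion for $\rho$. ∎
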